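# Under Bounded Likelihood Ratios, a Functional of the Marginal Law Is Estimable from Ergodic Data Exactly When It Is Weakly Continuous, with Applications to Missing at Random Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which functionals of the one-dimensional marginal law of a stationary sequence can be estimated consistently when ergodicity is the only assumption on the dependence. For models on a Polish space with locally bounded likelihood ratios, they are exactly the functionals that are continuous for weak convergence. Continuity is already necessary for causal functions of independent innovations. For models containing all empirical measures, a functional is estimable exactly when the unsmoothed plug-in estimator is consistent. We apply the first characterization to functional covariates with responses missing at random (MAR), with densities bounded above and below. For a closed convex class of conditional densities and a totally bounded class of sets, estimability of the set-indexed conditional distribution in integrated loss is equivalent to a compactness condition. The mean response is not estimable when the propensity and the regression function are both Lipschitz with unknown constants, even for a known Gaussian design. In contrast, under strong mixing at an arbitrary unknown rate, every functional that is continuous in total variation on a dominated model is estimable.

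**Keywords:** ergodic functional data; missing at random; conditional distribution; universal consistency; Prokhorov metric; strong mixing

**MSC:** 62G05; 62G20; 62G08; 62M09; 62R10; 60G10

## 1. Introduction

Nonparametric methods for dependent functional data, like set-indexed conditional empirical processes, were first developed under mixing conditions [1,2]. Laïb and Louani [3] proposed ergodicity instead. Ling, Liang and Vieu [4] extended their approach to responses missing at random, a setting treated for independent data in Refs. [5,6]. Bouzebda, Souddi and Madani [7] then studied the set-indexed conditional distribution and classification with partially labeled data. All this work on ergodic data adds hypotheses on conditional laws given the past, such as a factorization of small-ball probabilities or a Markov property of the response. Hypotheses of this kind remain standard [8]. This leaves a basic question open: what can be estimated under ergodicity itself?

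The known answers concern particular problems. Györfi and Lugosi [9] showed that kernel density estimators can fail. Adams and Nobel [10] proved that no density estimator is consistent for all ergodic processes, and Nobel [11] proved the same for regression and classification. Consistency is possible when a Lipschitz constant [12] or a bound on the variation [13] is known. For independent observations there are general criteria, due to Le Cam and Schwartz [14] and, for tests, to Dembo and Peres [15]. For ergodic processes, Nobel [16] gave sufficient conditions for consistent testing, and Ryabko [17] gave topological conditions on finite alphabets. We know of no necessary and sufficient condition for estimating a functional of the marginal law on a general space.

This paper gives two such conditions. In a model with locally bounded likelihood ratios, a functional is estimable under ergodicity if and only if it is weakly continuous (Theorem 2). In a model containing all empirical measures, it is estimable if and only if the plug-in estimator is consistent (Theorem 3). The necessary condition behind Theorem 2 holds in every model (Theorem 1), and it contains the impossibility results of Refs. [10,11] for densities and regression functions.

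For MAR models with densities bounded above and below, the characterization leads to compactness conditions on the propensity and on the conditional distribution (Theorem 4). In these models, the conditional distribution in integrated loss and the law of the response need no such condition under strong mixing, however slow (Theorem 5). Passing from mixing to ergodicity therefore reduces what can be estimated.

The idea of a process that imitates oscillating marginals at successive time scales is due to Adams and Nobel [10]. Ryabko [18] used slow switching and limits of processes to defeat tests. Our main tool, Lemma A2, moves a process to any nearby marginal with bounded likelihood ratio, while almost preserving the probabilities of prescribed Borel events.

Section 2 introduces the model and the assumptions. Section 3 states the main results, and Section 3.1 treats strong mixing. Section 4 concerns classification and Section 5 concludes. The proofs are in Appendix A.

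## 2. The Model and the Minimum Distance Estimator

Let $\mathcal Z$ be a Polish space with a complete metric $d\le1$. We observe $Z_1,\dots,Z_n$ from a stationary sequence $(Z_i)_{i\in\mathbb Z}$ and write $\hat P_n$ for their empirical measure. The *marginal* $P$, that is, the law of $Z_1$, belongs to a set $\mathcal M$ of Borel probability measures called the model. The target is a map $\theta$ from $\mathcal M$ to a separable metric space $(\Theta,d_\Theta)$. An estimator is a sequence of Borel maps $T_n:\mathcal Z^n\to\Theta$.

We call $\theta$ **estimable under ergodicity** if there is an estimator such that $T_n\to\theta(P)$ in probability for every stationary ergodic sequence with marginal $P\in\mathcal M$. Estimability under other dependence conditions is defined in the same way.

A **causal Bernoulli shift** is a sequence $Z_i=\Phi(\xi_i,\xi_{i-1},\dots)$, where $\Phi$ is measurable and the $\xi_i$ are independent and identically distributed. Such a sequence is stationary and ergodic.

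Let $\rho_P$ be the Prokhorov metric, which metrizes weak convergence, and let $(P^j)$ be a $\rho_P$-dense sequence in $\mathcal M$. Following Wolfowitz [19], define

$$
\hat\theta_n=\theta(P^{\hat\jmath}),\qquad \hat\jmath=\min\Big\{j:\ \rho_P(\hat P_n,P^j)<\inf_l\rho_P(\hat P_n,P^l)+\tfrac1n\Big\}. \tag{1}
$$

In the missing data problem, the covariate $X$ takes values in a Polish space $\mathcal E$ and the response $Y$ in $\mathbb R^d$. The indicator $\delta$ equals one when $Y$ is observed. The observation is $Z=(X,Y)$ if $\delta=1$, and $Z=(X,\ast)$ otherwise. The MAR assumption is

$$
\mathbb P(\delta=1\mid X,Y)=\pi(X).
$$

It concerns one time point and says nothing about the dependence between times. For a class $\mathcal C$ of Borel sets, the targets are

$$
\mu(C\mid x)=\mathbb P(Y\in C\mid X=x),\qquad \Psi(C)=\mathbb P(Y\in C),\qquad C\in\mathcal C .
$$

### 2.1. Assumptions and Notation

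**(H1)** Every $P\in\mathcal M$ has a weak neighborhood $V$ and a constant $L<\infty$ such that $Q\le LP$ for all $Q\in\mathcal M\cap V$.

The next two assumptions concern the missing data problem only. Fix probability measures $\lambda$ on $\mathcal E$ and $\nu$ on $\mathbb R^d$, and a constant $\kappa>2$.

**(H2)** The covariate has $\lambda$-density $g$, and $\mu(\cdot\mid x)$ has $\nu$-density $h(x,\cdot)$. The triple $(g,\pi,h)$ ranges over a nonempty product $\mathcal G\times\mathcal U\times\mathcal H$, on which

$$
\kappa^{-1}\le g\le\kappa,\qquad \kappa^{-1}\le h\le\kappa,\qquad \kappa^{-1}\le\pi\le1-\kappa^{-1}.
$$

**(H3)** The class $\mathcal C$ is totally bounded for $\nu(C\triangle C')$ and contains a set $C_0$ with $0<\nu(C_0)<1$.

The loss is $\int\sup_{C}|\hat\mu(C\mid x)-\mu(C\mid x)|\,\lambda(dx)$ for $\mu$, and $\sup_C|\hat\Psi(C)-\Psi(C)|$ for $\Psi$. We shall refer to two compactness conditions.

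**(K1)** $\mathcal U$ is relatively compact in $L^1(\lambda)$.

**(K2)** For every $C\in\mathcal C$, the family $\{\mu(C\mid\cdot):h\in\mathcal H\}$ is relatively compact in $L^1(\lambda)$.

The symbol $\rightharpoonup$ denotes weak* convergence in $L^\infty$. Given a Polish space, $\mathcal A_l$ is the finite partition generated by the first $l$ sets of a fixed countable base. These partitions are nested and generate the Borel $\sigma$-field, and the diameter of the cell containing any given point tends to zero.

### 2.2. Comments on the Assumptions

Condition (H1) holds when all laws in the model have densities between two fixed positive constants with respect to one reference measure. It involves no smoothness and no restriction on dimension.

Under (H2), the law of $Z$ has density $g(1-\pi)$ on $\{\delta=0\}$ and $g\pi h$ on $\{\delta=1\}$. It therefore determines $(g,\pi,h)$, and (H1) holds with $L=\kappa^5$. The measure $\lambda$ may be, for instance, the Wiener measure.

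Total boundedness in (H3) holds for Vapnik–Chervonenkis classes and for classes with finite bracketing numbers. Conditions (K1) and (K2) hold when the functions concerned share a modulus of continuity.

Condition (H1) cannot be removed from Theorem 2. In the model $\{N(t,1):t\in\mathbb R\}$, the function $f(z)=e^{z^2/2}/(1+z^2)$ has mean $\sqrt{\pi/2}<2$ when $t=0$, and infinite mean otherwise. By the ergodic theorem, $\mathbb 1\{\hat P_nf>2\}$ consistently estimates the discontinuous functional $\mathbb 1\{t\ne0\}$.

## 3. Main Results

The first result needs no assumption on a model.

**Theorem 1** (Necessity of continuity). *Let $P,Q_1,Q_2,\dots$ be laws on $\mathcal Z$ such that $Q_k\to P$ weakly and $Q_k\le LP$ for all $k$. Let $t,t_1,t_2,\dots\in\Theta$ and $\varepsilon>0$ satisfy $d_\Theta(t_k,t)>\varepsilon$ for all $k$. Suppose that, for each $k$, $T_n\to t_k$ in probability for every causal Bernoulli shift with marginal $Q_k$. Then there is a causal Bernoulli shift with marginal exactly $P$ for which*

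$$
\mathbb P\big(d_\Theta(T_n,t)>\varepsilon\big)\ge\frac1{4L}\qquad\text{for infinitely many }n .
$$

**Theorem 2** (Characterization). *Under (H1), the following statements are equivalent.*

*(i) $\theta$ is estimable over the causal Bernoulli shifts.*

*(ii) $\theta$ is estimable under ergodicity.*

*(iii) $\theta$ is continuous on $\mathcal M$ for weak convergence.*

*(iv) The estimator (1) converges to $\theta(P)$ along every sequence $z_1,z_2,\dots$ whose empirical measures converge weakly to some $P\in\mathcal M$.*

*The implications (iii) ⇒ (iv) ⇒ (ii) ⇒ (i) hold without (H1). Statement (iv) implies almost sure consistency for all ergodic sequences with marginal in $\mathcal M$.*

Taking for $\theta$ the identity map or an indicator gives the following.

**Corollary 1.** *Assume (H1).*

*(a) If $\mathcal M$ is dominated by a probability measure, the marginal density is estimable in $L^1$ under ergodicity if and only if weak convergence and convergence in total variation coincide on $\mathcal M$.*

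*(b) If $\mathcal M$ is the disjoint union of $\mathcal M_0$ and $\mathcal M_1$, a test that is consistent for all ergodic sequences exists if and only if neither set contains a weak limit point of the other.*

**Remark 1.** For independent Euclidean data, under an integrability condition on the densities, almost surely consistent tests exist exactly when the hypotheses lie in disjoint $F_\sigma$ sets [15]. Corollary 1(b) asks for much more. Weak continuity is also the condition behind Hampel's qualitative robustness [20]. Under (H1), Theorem 2 thus ties consistency under ergodicity to that notion of robustness.

In infinite dimension one may not wish to fix a reference measure. The next theorem covers, in particular, the model of all laws on $\mathcal Z$.

**Theorem 3** (Plug-in principle). *Suppose that $\mathcal M$ contains the empirical measure of every finite sequence in $\mathcal Z$. Then $\theta$ is estimable under ergodicity if and only if $\theta(\hat P_n)$ is a Borel statistic and converges in probability to $\theta(P)$ for every stationary ergodic sequence with marginal $P\in\mathcal M$.*

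In such a model, neither smoothing nor use of the time order enlarges the class of estimable functionals. We now return to missing data.

**Theorem 4** (Missing at random). *Assume (H2) and (H3). Estimability is meant under ergodicity.*

*(a) Condition (K2) implies that $\mu$ is estimable. If $\mathcal H$ is convex and closed in $L^1(\lambda\otimes\nu)$, then (K2) is also necessary.*

*(b) Either of (K1) and (K2) implies that $\Psi$ is estimable. If $\mathcal H$ consists of all conditional densities allowed by (H2), and $\mathcal U$ is convex and closed in $L^1(\lambda)$, then (K1) is necessary.*

*(c) Let $\mathcal E=\mathcal E_1\times\mathcal E_2$, $\lambda=\lambda_1\otimes\lambda_2$ and $g\equiv1$. Suppose that the functions $\pi(\cdot,x_2)$, for $\pi\in\mathcal U$ and $x_2\in\mathcal E_2$, share a modulus of continuity. Suppose that, for each $C$, the functions $\mu(C\mid x_1,\cdot)$, for $h\in\mathcal H$ and $x_1\in\mathcal E_1$, also share one. Then $\Psi$ is estimable.*

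Part (b) is a form of double robustness [21] in which compactness takes the place of a correctly specified model. In part (c), both (K1) and (K2) may fail. The reason it holds is compensated compactness [22]: the two nuisance functions cannot oscillate together.

**Corollary 2.** *Let $\mathcal E$ be a separable Banach space. Suppose that some continuous linear functional $\ell$ has a Lebesgue density under $\lambda$, as happens for every Gaussian law that is not a point mass. Let $X$ have the known law $\lambda$, let $x_0$ lie in its support, and let $Y\in\{0,1\}$. Suppose that $\pi$ and $m(x)=\mathbb P(Y=1\mid X=x)$ range over the Lipschitz functions with values in $[1/8,7/8]$.*

*Then neither $\mathbb EY$ nor $m(x_0)$ is estimable, even over the causal Bernoulli shifts. Both become estimable under ergodicity if the Lipschitz constant of $m$ has a known bound. A known bound for $\pi$ suffices for $\mathbb EY$.*

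**Remark 2.** The positive statement about $m(x_0)$ is in the spirit of Ref. [12]. The negative statements do not contradict Refs. [4,7], which impose conditions on conditional laws given the past. They show that, when the smoothness constants are unknown, no choice of estimator allows all such conditions to be dropped.

### 3.1. The Selection of the Resolution under Strong Mixing

Let $\alpha(q)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Z_i:i\le0)$ and $B\in\sigma(Z_i:i\ge q)$. Strong mixing means that $\alpha(q)\to0$. We assume no rate, and we let the data choose the partition.

Put $q=\lfloor\sqrt n\rfloor$. Cut the first $q^2$ observations into $q$ consecutive blocks of length $q$, with empirical measures $H_1,\dots,H_q$. Define

$$
A_l=\sum_{B\in\mathcal A_l}\Big(\frac1q\sum_{a=1}^q\sqrt{H_a(B)}\Big)^2,\qquad \hat l=\max\{1\le l\le n:\ A_l\ge1-1/l\}. \tag{2}
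$$

Thus we refine the partition for as long as the blocks agree in Hellinger affinity.

**Theorem 5** (Strong mixing). *For every stationary strongly mixing sequence in $\mathcal Z$ with marginal $P$, we have, in probability,*

$$
\hat l\to\infty,\qquad \sum_{B\in\mathcal A_{\hat l}}|\hat P_n(B)-P(B)|\to0 .
$$

*Consequently, if $\mathcal M$ is dominated by a probability measure, every functional that is continuous in total variation is estimable under strong mixing. In particular, $\mu$ and $\Psi$ are so estimable under (H2) and (H3), without (K1) or (K2).*

## 4. Applications to Classification with Partially Labeled Data

Let $Y\in\{0,1\}$, let $\nu$ be uniform on $\{0,1\}$, and put $m(x)=\mu(\{1\}\mid x)$. The Bayes rule is $\varphi_B=\mathbb 1\{m>1/2\}$. The excess risk of a rule $\varphi$, for a new observation drawn from the marginal law, is

$$
\int|2m-1|\,\mathbb 1\{\varphi\ne\varphi_B\}\,g\,d\lambda. \tag{3}
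$$

A classifier is consistent if its excess risk tends to zero in probability.

**Theorem 6.** *Assume (H2), and suppose that $|2m-1|\ge\kappa^{-1}$ throughout the model.*

*(a) A classifier that is consistent for all ergodic sequences exists if and only if $P\mapsto\varphi_B\in L^1(\lambda)$ is weakly continuous on $\mathcal M$. This holds when the Bayes rules form a relatively compact subset of $L^1(\lambda)$.*

*(b) No such classifier exists if $\mathcal E$ and $\lambda$ are as in Corollary 2, $\kappa\ge6$, and the model contains every $m$ satisfying these bounds.*

*(c) There is always a classifier that is consistent for all strongly mixing sequences.*

Part (b) is a version of Nobel's theorem [11] with a functional covariate and a margin condition.

## 5. Concluding Remarks

For functionals of the one-dimensional marginal, estimability under ergodicity is equivalent to weak continuity when likelihood ratios are locally bounded. It is equivalent to consistency of the plug-in estimator when the model contains all empirical measures.

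Three questions remain open. For models of neither kind, we have the necessary condition of Theorem 1 and the sufficient condition of weak continuity, but no characterization. Functionals of higher-dimensional marginals are not covered by the necessity proof, because Lemma A2 controls only the one-dimensional law. Under strong mixing, we have proved only a sufficient condition.

## Appendix A

**Lemma A1.** *Let $\Lambda$ be a finite measure on $\mathcal Z$, and let $Q_k,Q\le\Lambda$ be probability measures. Then $Q_k\to Q$ weakly if and only if $dQ_k/d\Lambda\rightharpoonup dQ/d\Lambda$. In that case $Q_k^{\otimes n}(F)\to Q^{\otimes n}(F)$ for every $n$ and every Borel set $F\subset\mathcal Z^n$.*

**Proof of Lemma A1.** The densities are bounded by one, and bounded continuous functions are dense in $L^1(\Lambda)$. This gives the equivalence. Now apply it to the product measures, which converge weakly and are bounded by $\Lambda^{\otimes n}$. □

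Call a sequence *regular* if it is a causal Bernoulli shift with marginal $P$ and, for every $n$, the law of $Z_{1:n}=(Z_1,\dots,Z_n)$ is absolutely continuous with respect to $P^{\otimes n}$.

For a Markov kernel $K$ on $\mathcal Z$, let $KZ$ be the sequence obtained by applying $K$ to each $Z_i$, using new independent uniform variables. If $Z$ is a causal Bernoulli shift, so is $KZ$.

**Lemma A2.** *Let $Z$ be regular, and let $Q_k\to P$ weakly with $Q_k\le LP$. Let $F_j\subset\mathcal Z^{n_j}$ be finitely many Borel sets, and let $\eta>0$. For all large $k$ there is a kernel $K$ such that:*

1. *$KZ$ has marginal $Q_k$, and $K(z,\cdot)\ll P$ for all $z$;*
2. *$\mathbb E\,d(Z_0,(KZ)_0)<\eta$;*
3. *$|\mathbb P((KZ)_{1:n_j}\in F_j)-\mathbb P(Z_{1:n_j}\in F_j)|<\eta$ for all $j$.*

**Proof of Lemma A2.** Cells of $P$-measure zero are also $Q_k$-null. We ignore them, setting $K(z,\cdot)=P$ there. Define

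$$
\Gamma_n^l=\sum_{B_1,\dots,B_n\in\mathcal A_l}\mathbb P(Z_1\in B_1,\dots,Z_n\in B_n)\bigotimes_{i=1}^nP(\cdot\mid B_i). \tag{A1}
$$

Its density with respect to $P^{\otimes n}$ is the conditional expectation of the density of $Z_{1:n}$, given the product partition. By martingale convergence, $\Gamma_n^l$ tends in total variation to the law of $Z_{1:n}$ as $l\to\infty$. By dominated convergence, $\sum_BP(B)\operatorname{diam}B\to0$. Fix $l$ so that this sum is less than $\eta/2$, and so that $\Gamma^l_{n_j}(F_j)$ is within $\eta/2$ of $\mathbb P(Z_{1:n_j}\in F_j)$ for all $j$.

Put $e_k=1-\min_BQ_k(B)/P(B)$. Then $e_k\ge0$, and $e_k\to0$ by Lemma A1. For $k$ large and $z\in B$, let

$$
K(z,\cdot)=(1-e_k)\,Q_k(\cdot\mid B)+\sum_{B'\in\mathcal A_l}\big[Q_k(B')-(1-e_k)P(B')\big]\,Q_k(\cdot\mid B').
$$

The brackets are nonnegative and sum to $e_k$, so $K$ is a Markov kernel. Integrating against $P$ gives $Q_k$, which proves 1. The output leaves the cell of the input with probability at most $e_k$, which proves 2 for large $k$.

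Up to $ne_k$ in total variation, the law of $(KZ)_{1:n}$ is given by (A1) with $Q_k(\cdot\mid B_i)$ in place of $P(\cdot\mid B_i)$. For a Borel set $F$, Lemma A1 gives

$$
\Big(\bigotimes_iQ_k(\cdot\mid B_i)\Big)(F)=\frac{Q_k^{\otimes n}\big(F\cap(B_1\times\dots\times B_n)\big)}{\prod_iQ_k(B_i)}\longrightarrow\Big(\bigotimes_iP(\cdot\mid B_i)\Big)(F).
$$

The sum in (A1) is finite, so 3 follows. □

**Proof of Theorem 1.** Necessarily $L\ge1$. Put $c=1/(2L)$ and $R_k=(P-cQ_k)/(1-c)$. Then $R_k$ is a probability measure, $R_k\le2P$, $R_k\to P$ weakly, and

$$
P=cQ_k+(1-c)R_k. \tag{A2}
$$

We construct regular sequences $Z^{(0)},Z^{(1)},\dots$ on one probability space, integers $n_1<n_2<\cdots$, and compact sets $F_j\subset\{z\in\mathcal Z^{n_j}:d_\Theta(T_{n_j}(z),t)>\varepsilon\}$, such that for every $J\ge1$,

$$
\mathbb E\,d\big(Z^{(J-1)}_0,Z^{(J)}_0\big)\le2^{-J},\qquad \mathbb P\big(Z^{(J)}_{1:n_j}\in F_j\big)>c/2\quad(1\le j\le J). \tag{A3}
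$$

*Step 1: the induction.* Let $Z^{(0)}$ be independent with marginal $P$, and suppose that $Z^{(J-1)}$ has been built. Apply Lemma A2 to it twice, with $(Q_k)$ and with $(R_k)$, using the sets $F_1,\dots,F_{J-1}$ and a small $\eta\le2^{-J}$. For one large $k$ we obtain causal Bernoulli shifts $Z^Q$ and $Z^R$, with marginals $Q_k$ and $R_k$. At time zero, each is within $2^{-J}$ of $Z^{(J-1)}$ in mean distance. Each gives probability greater than $c/2$ to every $F_j$ with $j<J$.

By hypothesis, $T_n(Z^Q_{1:n})\to t_k$ in probability, and $d_\Theta(t_k,t)>\varepsilon$. By inner regularity, there are $n_J>n_{J-1}$ and a compact set $F_J\subset\{d_\Theta(T_{n_J},t)>\varepsilon\}$ with $\mathbb P(Z^Q_{1:n_J}\in F_J)>3/4$.

Using new innovations, build a stationary chain $(b_i)$ on $\{0,1\}$ as follows. At each time, with probability $s>0$, it is redrawn from the Bernoulli law with parameter $c$. Otherwise it keeps its value. Since $b_i$ is the value drawn at the last redrawing, the chain is a causal Bernoulli shift. Define

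$$
Z^{(J)}_i=\begin{cases}Z^Q_i,& b_i=1,\\ Z^R_i,& b_i=0.\end{cases}
$$

By (A2), the marginal of $Z^{(J)}$ is exactly $P$. Given $Z^{(J-1)}$ and $(b_i)$, its coordinates are independent, with laws absolutely continuous with respect to $P$. Hence $Z^{(J)}$ is regular, and the first part of (A3) holds.

The law of $Z^{(J)}_{1:n_J}$ is within $n_Js$, in total variation, of

$$
c\,\mathrm{Law}(Z^Q_{1:n_J})+(1-c)\,\mathrm{Law}(Z^R_{1:n_J}).
$$

This mixture gives probability greater than $c/2$ to each of $F_1,\dots,F_J$. Taking $s$ small proves the second part of (A3).

*Step 2: the limit.* By (A3) and completeness, $Z_i^{(J)}$ converges almost surely to some $Z_i$, whose law is $P$. Let $\xi_i$ collect the countably many innovations used at time $i$. Then $Z_i$ is a fixed measurable function of $(\xi_i,\xi_{i-1},\dots)$, so $Z$ is a causal Bernoulli shift. Each $F_j$ is closed, so the portmanteau theorem gives

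$$
\mathbb P(Z_{1:n_j}\in F_j)\ge\limsup_{J\to\infty}\mathbb P\big(Z^{(J)}_{1:n_j}\in F_j\big)\ge\frac c2=\frac1{4L}.
$$

This holds for every $j$. □

**Proof of Theorem 2.** For $P\in\mathcal M$, the definition (1) gives

$$
\rho_P(P^{\hat\jmath},P)\le2\rho_P(\hat P_n,P)+1/n .
$$

Hence (iii) implies (iv). The ergodic theorem, applied to a countable convergence-determining class, shows that $\hat P_n\to P$ weakly almost surely. So (iv) implies almost sure consistency and (ii). Clearly (ii) implies (i).

Suppose that (iii) fails. Then there are $Q_k\to P$ in $\mathcal M$ and $\varepsilon>0$ with $d_\Theta(\theta(Q_k),\theta(P))>\varepsilon$. By (H1), $Q_k\le LP$ for all large $k$. Theorem 1 then shows that (i) fails. □

**Proof of Theorem 3.** Only necessity needs proof. The construction is of cutting-and-stacking type; see Ref. [23] for the method.

Let $T_n$ be consistent under ergodicity. A finite word, repeated periodically with a uniform phase, is a stationary ergodic sequence. Its marginal is the empirical measure of the word, and it has finitely many paths, each of positive probability. Along each of these paths, therefore,

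$$
T_n\to\theta(\text{empirical measure of the word}). \tag{A4}
$$

In particular, $\theta(\hat P_n)$ is a Borel statistic.

Suppose that the plug-in estimator fails for an ergodic sequence $Z$ with marginal $P\in\mathcal M$. Then there are $\varepsilon,c>0$ and an infinite set $I$ such that

$$
\mathbb P\big(d_\Theta(\theta(\hat P_m),\theta(P))>2\varepsilon\big)\ge c,\qquad m\in I. \tag{A5}
$$

*Step 1: words of indices.* For a word $w$ of positive integers, write $|w|$ for its length and $Z[w]=(Z_{w(1)},Z_{w(2)},\dots)$. Start with $m_0=1$ and $w_0=(1)$. Suppose that $w_{k-1}$ uses each letter of $\{1,\dots,m_{k-1}\}$ exactly $r$ times.

Choose $m_k\in I$ with $m_k\ge2^km_{k-1}$, and write $m_k=am_{k-1}+b$ with $0\le b<m_{k-1}$. Let $v_k$ be the concatenation of the translates $w_{k-1}+jm_{k-1}$, for $0\le j<a$, followed by the remaining $b$ letters, each written $r$ times. The empirical measure of $Z[v_k]$ is exactly $\hat P_{m_k}$.

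By (A4), we can choose $n_k\ge|v_k|$ with the following property. With probability at least $1-2^{-k}$, the statistic $T_{n_k}$ is within $\varepsilon$ of $\theta(\hat P_{m_k})$ on every shift of the periodic extension of $Z[v_k]$. Let $w_k$ consist of enough repetitions of $v_k$ that $|w_k|\ge2^kn_k$.

*Step 2: a limiting process.* Let $\Gamma_l$ be the stationary law obtained by concatenating independent copies of $Z[w_l]$, with a uniform phase. Its marginal is $P$. For $n\le|w_k|$, let $W_{k,n}$ be the law of a uniformly placed window of length $n$ inside $Z[w_k]$.

For $l\ge k$, translates of $w_k$ cover all of $w_l$ except a fraction at most $\sum_{j>k}m_{j-1}/m_j\le2^{-k}$. Since $Z$ is stationary, the $n$-dimensional marginal of $\Gamma_l$ is within

$$
2^{-k}+n/|w_k|
$$

of $W_{k,n}$ in total variation. The finite-dimensional marginals of $\Gamma_l$ are therefore Cauchy. Their limits define a stationary law $\Gamma$ with marginal $P$, whose $n_k$-dimensional marginal is within $2^{1-k}$ of $W_{k,n_k}$.

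*Step 3: the contradiction.* Under $W_{k,n_k}$, the window is a segment of the periodic extension of $Z[v_k]$. By (A5),

$$
\Gamma\big(d_\Theta(T_{n_k},\theta(P))>\varepsilon\big)\ge c-3\cdot2^{-k}. \tag{A6}
$$

Moreover, the first $|v_k|$ coordinates of the window have empirical measure $\hat P_{m_k}$. For bounded continuous $f$, we have $\hat P_{m_k}f\to Pf$ almost surely. So the ergodic averages of $f$ converge to $Pf$ in $\Gamma$-probability along a subsequence, and their $\Gamma$-almost sure limit is $Pf$.

Using a countable determining class, we conclude that almost every ergodic component of $\Gamma$ has marginal $P$. The estimator is consistent under each such component. By dominated convergence it is consistent under $\Gamma$, which contradicts (A6). □

**Proof of Theorem 4.** By Lemma A1, weak convergence of the laws of $Z$ is equivalent to

$$
g_k\rightharpoonup g,\qquad g_k\pi_k\rightharpoonup g\pi,\qquad g_k\pi_kh_k\rightharpoonup g\pi h. \tag{A7}
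$$

For fixed $C$, write $m_k=\mu_k(C\mid\cdot)$ and $m=\mu(C\mid\cdot)$. Then (A7) gives $g_k\pi_km_k\rightharpoonup g\pi m$.

We have $|\mu(C\mid x)-\mu(C'\mid x)|\le\kappa\,\nu(C\triangle C')$. By (H3), it therefore suffices to check continuity for each $C$ separately, and we may pass to subsequences. We also use the following fact: if two sequences are uniformly bounded, one converging in $L^1$ and the other weak*, then their product converges weak* to the product of the limits. In each case the conclusion comes from Theorem 2.

*(a)* Under (K2), a subsequence satisfies $m_k\to m'$ in $L^1$. Then $g\pi m'=g\pi m$, so $m'=m$. Thus $\mu$ is continuous.

Conversely, suppose that (K2) fails for some $C$. Choose $h_k\in\mathcal H$ such that $(m_k)$ has no convergent subsequence in $L^1$. We may assume $h_k\rightharpoonup h$, and $h\in\mathcal H$ by Mazur's theorem. With $g$ and $\pi$ fixed, (A7) holds but $m_k\not\to m$. So $\mu$ is discontinuous.

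*(b)* Under (K2), part (a) gives $m_k\to m$ in $L^1$. Under (K1), a subsequence satisfies $\pi_k\to\pi'$ in $L^1$, and (A7) forces $\pi'=\pi$. In both cases

$$
g_km_k=(g_k\pi_km_k)/\pi_k\rightharpoonup gm,
$$

so $\Psi_k(C)\to\Psi(C)$.

Conversely, suppose that (K1) fails. Choose $\pi_k\rightharpoonup\pi$ in $\mathcal U$ with $\inf_k\|\pi_k-\pi\|_2>0$, and fix $g\in\mathcal G$. Put $\psi=\mathbb 1_{C_0}-\nu(C_0)$ and

$$
h_k(x,y)=1+\frac1{2\kappa}\Big(\frac{\pi(x)}{\pi_k(x)}-1\Big)\psi(y).
$$

This is a conditional density with values in $[1/2,3/2]$, and (A7) holds with $h\equiv1$. However,

$$
\Psi_k(C_0)-\nu(C_0)=\frac{\nu(C_0)(1-\nu(C_0))}{2\kappa}\int\Big[\frac{(\pi-\pi_k)^2}{\pi\pi_k}+\frac{\pi-\pi_k}{\pi}\Big]g\,d\lambda .
$$

The second term of the integral tends to zero and the first stays bounded away from zero. So $\Psi$ is discontinuous.

*(c)* Along a subsequence, $m_k\rightharpoonup m'$. It suffices to prove that $\pi_km_k\rightharpoonup\pi m'$, since then $m'=m$ and $\int m_k\,d\lambda\to\int m\,d\lambda$.

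Let $E_1$ average the variable $x_1$ over its cell in the $l$-th partition of $\mathcal E_1$, keeping $x_2$ fixed. Define $E_2$ symmetrically, and put $E=E_1E_2$. By the moduli of continuity,

$$
\|\pi_k-E_1\pi_k\|_1+\|m_k-E_2m_k\|_1\le\eta_l ,
$$

where $\eta_l\to0$ does not depend on $k$. On each product cell, $E_1\pi_k$ depends only on $x_2$ and $E_2m_k$ only on $x_1$. So, for $\phi$ constant on product cells,

$$
\int\phi\,(E_1\pi_k)(E_2m_k)\,d\lambda=\int\phi\,(E\pi_k)(Em_k)\,d\lambda\ \xrightarrow[k\to\infty]{}\ \int\phi\,(E\pi)(Em')\,d\lambda .
$$

Keep $\phi$ fixed and let $l\to\infty$. Martingale convergence gives $\int\phi\,\pi_km_k\,d\lambda\to\int\phi\,\pi m'\,d\lambda$. Such functions $\phi$ are dense in $L^1(\lambda)$, which proves the claim. □

**Proof of Corollary 2.** Put $u_k(x)=\cos(k\ell(x-x_0))$. For every $\phi\in L^1(\lambda)$, the image of $\phi\lambda$ under $\ell$ has a Lebesgue density. The Riemann–Lebesgue lemma therefore gives $u_k\rightharpoonup0$ and $u_k^2\rightharpoonup1/2$. Take

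$$
\pi_k=\frac12+\frac{u_k}4,\qquad m_k=\frac7{16}+\frac{u_k}4 .
$$

Then $\pi_k\rightharpoonup1/2$ and $\pi_km_k\rightharpoonup7/32+1/32=1/4$. The laws of $Z$ thus converge weakly to the law with $\pi\equiv m\equiv1/2$. But $\int m_k\,d\lambda\to7/16$ and $m_k(x_0)=11/16$, so both targets are discontinuous and Theorem 2 applies. The resulting sequence is a genuine MAR sequence: draw each unobserved $Y_i$ from $\mu(\cdot\mid X_i)$ with new innovations.

A known Lipschitz bound gives (K1) or (K2), so Theorem 4(b) covers $\mathbb EY$. If the bound is on $m$, the proof of Theorem 4(a) gives $m_k\to m$ in $L^1(\lambda)$. Equicontinuity then gives convergence at each point of the support. Hence $m(x_0)$ is weakly continuous. □

**Proof of Theorem 5.** We use Davydov's inequality [24] (Section 1.2.2): if two real variables are measurable for $\sigma$-fields with mixing coefficient $\alpha$, their covariance is at most $8\alpha^{1/2}$ times the product of their $L^4$ norms, in absolute value.

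Let $U,V$ be random unit vectors in a Euclidean space, measurable for such $\sigma$-fields. Let $G$ be an independent standard Gaussian vector. Applying the inequality conditionally on $G$, and then Cauchy–Schwarz, gives

$$
|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|=\big|\mathbb E_G\operatorname{Cov}(\langle G,U\rangle,\langle G,V\rangle)\big|\le8\sqrt3\,\alpha^{1/2}. \tag{A8}
$$

Dimension-free inequalities of this kind are due to Dehling and Philipp [25].

Put $U_a^l=(\sqrt{H_a(B)})_{B\in\mathcal A_l}$, a unit vector, and $a_l=\|\mathbb EU_1^l\|^2$. Then $A_l=\|q^{-1}\sum_aU_a^l\|^2$. Applying (A8) to non-adjacent blocks gives, for every $l$,

$$
\mathbb E|A_l-a_l|\le2\big(3/q+14\,\alpha(q)^{1/2}\big)^{1/2}. \tag{A9}
$$

The right side tends to zero and does not depend on $l$.

By Cauchy–Schwarz, the affinity $\langle U_a^l,U_b^l\rangle$ is nonincreasing in $l$. Hence so is $A_l$. For fixed $l$, ergodicity gives $a_l\to1$ as $n\to\infty$, so $A_l\to1$ in probability. This proves that $\hat l\to\infty$.

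Fix $\eta\in(0,1)$, and let $l^*$ be the largest $l\le n$ with $a_l\ge1-\eta$. This index is deterministic and tends to infinity. If $l^*<n$, then (A9) and monotonicity show that, with probability tending to one, $A_l<1-\eta/2$ for all $l>l^*$. Once $l^*>2/\eta$, these indices fail the criterion in (2). Hence $\mathbb P(\hat l\le l^*)\to1$.

The quantity $D_l=\sum_{B\in\mathcal A_l}|\hat P_n(B)-P(B)|$ is nondecreasing in $l$. Let $H'$ be an independent copy of $H_1$, with vector $U'$ at level $l^*$, and write $U=U_1^{l^*}$. Since $\mathbb EH'=P$, Jensen's inequality and Cauchy–Schwarz give

$$
\mathbb ED_{l^*}\le\mathbb E\sum_{B\in\mathcal A_{l^*}}|H_1(B)-H'(B)|+o(1)\le2\,\mathbb E\|U-U'\|+o(1)\le2\sqrt{2\eta}+o(1).
$$

The $o(1)$ accounts for the last $n-q^2$ observations, and we used $\mathbb E\|U-U'\|^2=2(1-a_{l^*})$. As $\eta$ is arbitrary, $D_{\hat l}\to0$ in probability.

Now let a probability measure $\Lambda$ dominate $\mathcal M$. By martingale convergence, the histogram $\sum_{B\in\mathcal A_{\hat l}}\hat P_n(B)\Lambda(\cdot\mid B)$ tends to $P$ in total variation, in probability. The model is separable for this distance. Use (1) with the histogram in place of $\hat P_n$ and total variation in place of $\rho_P$. The resulting estimator is consistent for every functional that is continuous in total variation.

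Under (H2), convergence in total variation implies $L^1$ convergence of $g$, $g\pi$ and $g\pi h$. Since $g\pi\ge\kappa^{-2}$, it also implies that of $h$. So $\mu$ and $\Psi$ are continuous in total variation. □

**Proof of Theorem 6.** The excess risk (3) lies between $\kappa^{-2}\|\varphi-\varphi_B\|_1$ and $\kappa\|\varphi-\varphi_B\|_1$. Consistent classification is thus the same as consistent estimation of $\varphi_B$ in $L^1(\lambda)$, and Theorem 2 gives the equivalence in (a).

Suppose that (A7) holds and that the Bayes rules $\varphi_k$ converge in $L^1$ to an indicator $\varphi'$. We have

$$
g_k\pi_k(2m_k-1)(2\varphi_k-1)\ge\kappa^{-3}.
$$

Passing to the weak* limit gives $g\pi(2m-1)(2\varphi'-1)\ge\kappa^{-3}$, so $\varphi'=\varphi_B$. This completes (a).

For (b), fix $g$ and $\pi$. Let $m_k=3/4$ where $\cos(k\ell(x))>-1/2$, and $m_k=1/4$ elsewhere. By the Riemann–Lebesgue lemma for periodic functions, $m_k\rightharpoonup7/12$. This limit satisfies the margin condition and has Bayes rule identically one. The Bayes rule of $m_k$ vanishes on a set whose $\lambda$-measure tends to $1/3$. So $\varphi_B$ is discontinuous.

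For (c), the margin condition gives $\|\varphi_k-\varphi_B\|_1\le\kappa\|m_k-m\|_1$. Hence $\varphi_B$ is continuous in total variation, and Theorem 5 applies. □
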